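# HARP: The Exact Latency Cost of Efficient Allocation in LLM Task Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Assigning LLMs to the nodes of a task graph under a deadline is a mixed-integer program, and the guarantees of JOVE (Zhang et al., 2026) assume that it is solved exactly. We determine how much extra latency a polynomial-time allocator needs in order to match the exact optimum. For latencies in $\{0,\dots,\ell\}$, the factor is the harmonic number $H_\ell=1+\frac12+\dots+\frac1\ell$. A new rounding procedure, HARP, attains this factor up to an additive $\ell$. Under the Unique Games Conjecture, no smaller factor is attainable. We also obtain the whole trade-off: recovering a fraction $\theta$ of the optimal gain takes a factor of exactly $1+\theta(H_\ell-1)$. For arbitrary latencies on graphs of depth $h$, the threshold is $\ln h\pm O(1)$. The same threshold holds for latency chance constraints with unknown dependence, where node-level quantiles can lose a factor $h/2$. Under the conjecture, these results settle the approximability of the budget version of the discrete time-cost tradeoff problem, for which the previous bounds were $3/2$ and $O(\log\ell)$.

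## 1 Introduction

In graph-based inference, a query is split into dependent subtasks and each subtask is sent to a model. Stronger models tend to be slower, and the response time is the length of the critical path. The allocator must therefore decide which nodes receive the available time.

Three lines of work address this decision. (1) Online systems such as JOVE learn model qualities and solve a mixed-integer linear program (MILP) for each query (Zhang et al., 2026). Their regret analysis needs an exact solver. (2) Project scheduling offers polynomial-time algorithms that preserve the objective but lengthen the schedule by a logarithmic factor (Skutella, 1998). To our knowledge, it has remained open whether a constant factor suffices. (3) Random latencies are handled by dividing the allowed risk among the nodes, which can exclude good allocations. **This paper asks:** how much latency must an efficient allocator give up to match the best allocation that meets the deadline?

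**Challenges and our design.** (1) Parallel nodes can share one time interval while needing it in pieces of different sizes. We serve all sizes at once by stretching the time axis with a heavy-tailed random clock. (2) In a hardness reduction, precedence constraints cannot be violated, and a node given a fast model still transmits delay. A few errors can therefore spoil the whole schedule. We sparsify the graph to a degree that does not depend on the error rate, which confines errors to a small set of descendants.

We call the algorithm **HARP**, for **HA**rmonic **R**ounding on **P**recedence graphs. Our contributions are:

- **An optimal rounding procedure.** HARP rounds the plain linear relaxation of the allocation MILP. It loses nothing in the objective, so JOVE's regret bound carries over.
- **Matching hardness.** Under the Unique Games Conjecture, HARP's trade-off between score and latency is optimal at every point. All computational lower bounds in this paper are conditional on that conjecture. The algorithmic results are unconditional.
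- **Chance constraints.** A randomized version competes with every allocation that is safe under arbitrary latency dependence, at a latency factor $\ln h+O(1)$.

## 2 Related Work

**Allocation in task graphs.** JOVE chooses executors and paid verifications under a budget and a deadline (Zhang et al., 2026). CORNER reduces the number of runs needed to choose a workflow assignment under a cost budget (Echarghaoui et al., 2026). Both concern learning. We study the optimization problem that remains even when all model statistics are known.

**Time-cost tradeoffs.** Our deterministic problem is the discrete time-cost tradeoff problem. Its budget version minimizes duration subject to a cost bound. Approximating it within a factor below $3/2$ is NP-hard (De et al., 1997), and there is no bicriteria approximation scheme unless P = NP (Deĭneko and Woeginger, 2001). The closest earlier work is Skutella (1998), who obtained factor $3/2$ for durations in $\{0,1,2\}$ and $O(\log\ell)$ in general. Since $H_2=3/2$, his first result is the first case of our formula. Svensson (2013) and Daboul et al. (2023) prove hardness for the deadline version, which keeps the duration fixed and approximates the cost. For random durations with known marginals, Meilijson and Nádas (1979) characterize worst-case expected tardiness, and Padmanabhan et al. (2022) compute worst-case tail probabilities. Lemma A.2 builds on the Meilijson–Nádas duality.

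**Hardness techniques.** We use the long-code decoding of Khot et al. (2007) and a correlation bound of Mossel (2010). Kumar et al. (2011) turn LP gaps into hardness for strict monotone constraints. They rely on a label that satisfies all constraints at a vertex, and our problem has no such label. Ordered layers appear in Bansal and Khot (2009) and Bazzi and Norouzi-Fard (2015). Bounded degree is used to absorb errors by Louis et al. (2013). Our sparsifier is the zig-zag construction of Reingold et al. (2002).

## 3 Method

Section 3.1 defines the problem, Section 3.2 presents HARP, and Section 3.3 states the thresholds. Section 3.4 treats random latencies and online learning. Proofs are in Appendix A.

### 3.1 Problem formulation

A task graph is a DAG $(\mathcal N,\mathcal E)$. Its depth is the largest number of nodes on a path. Node $i$ has a finite menu $\mathcal A^i$. Option $a\in\mathcal A^i$ has a rational latency $d^i(a)\ge0$ and a rational score $s^i(a)$ of either sign. For an allocation $\mathbf a=(a^i)$, let

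$$
L(\mathbf a)=\max_{\text{paths }P}\sum_{i\in P}d^i(a^i),\qquad s(\mathbf a)=\sum_i s^i(a^i).
$$

Given a deadline $\mu>0$ that some allocation meets, the benchmark is

$$
s^\star=\max\{s(\mathbf a):L(\mathbf a)\le\mu\}.
$$

Let $s^0$ be the best score obtained by using a fastest option at every node. We call $s^\star-s^0$ the optimal gain.

**Interpretation.** In JOVE, an option is an executor together with a verification bit. Its score is optimistic quality plus information gain minus priced cost. If scores are instead logarithms of success probabilities, then $s^\star$ maximizes the probability that all nodes are correct under independent errors.

### 3.2 LP relaxation and harmonic rounding

Suppose that latencies lie in $\{0,\dots,\ell\}$ and that $\mu$ is an integer. The relaxation has a distribution $z^i$ on each menu, a start time $S^i$ and a finish time $F^i$:

$$
\begin{aligned}
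\max\ &\sum_{i,a}s^i(a)z^i(a)\\
\text{s.t. }&\sum_a d^i(a)z^i(a)\le F^i-S^i,\quad 0\le S^i\le F^i\le\mu &&(i\in\mathcal N),\\
&F^j\le S^i&&((j,i)\in\mathcal E).
\end{aligned}\tag{1}
$$

Given a rational $\theta\in[0,1]$, HARP solves (1). It then draws independent uniform $\xi,\xi'\in[0,1)$ and a uniform permutation $\sigma$ of the *ticks* $1,\dots,\mu$.

1. **Assign ticks.** Give node $i$ the set $I^i=\{q:\lfloor S^i+\xi\rfloor<q\le\lfloor F^i+\xi\rfloor\}$.
2. **Stretch ticks.** Put $n_1=\mu$ and $n_e=\lfloor\theta\mu/e+\xi'\rfloor$ for $2\le e\le\ell$. Give tick $q$ the length $J_q=\#\{e\le\ell:\sigma(q)\le n_e\}$.
3. **Choose options.** Give node $i$ the allowance $W^i=|I^i|-1+\max_{q\in I^i}J_q$, or $W^i=0$ if $I^i$ is empty. Select its highest-scoring option of latency at most $W^i$.

**Interpretation.** For $\theta=1$, a tick has length at least $e$ with probability $1/e$. Its mean length is therefore $H_\ell$.

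### 3.3 Approximability analysis

A *unique game* is a bipartite graph $(\mathcal U,\mathcal V)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\phi$ satisfies an edge if $\pi_{uv}(\phi(v))=\phi(u)$. The value of the game is the largest fraction of edges that one labeling satisfies.

**Assumption 3.1 (Unique Games Conjecture; Khot, 2002).** For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

All vertices of $\mathcal U$ may be taken to have the same degree (Khot and Regev, 2008).

**Theorem 3.2 (Harmonic threshold).** *Let latencies lie in $\{0,\dots,\ell\}$, let $\mu$ be an integer, and put $\alpha_\theta=1+\theta(H_\ell-1)$.*

*(a) HARP has a deterministic version, running in time polynomial in the input size and $\ell$, whose output satisfies*

$$
s(\mathbf a)-s^0\ge\theta(s^\star-s^0),\qquad L(\mathbf a)\le\alpha_\theta\mu+\ell .
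$$

*(b) Fix $\ell\ge2$, $\theta\in(0,1]$, $\alpha<\alpha_\theta$ and any constant $C$. Under Assumption 3.1, it is NP-hard to guarantee the same score with $L(\mathbf a)\le\alpha\mu+C$. This holds with at most two options per node, scores in $\{0,1\}$, and bounded depth and degree.*

**Theorem 3.3 (Depth threshold).** *Consider graphs of depth at most $h$ with arbitrary latencies.*

*(a) A deterministic polynomial-time algorithm finds $\mathbf a$ with $s(\mathbf a)\ge s^\star$ and $L(\mathbf a)\le(H_h+2)\mu$.*

*(b) Under Assumption 3.1, for every fixed $h$ with $H_h\ge4$, it is NP-hard to do so with $L(\mathbf a)\le(H_h-3)\mu$.*

**Interpretation.** Trying each deadline turns Theorem 3.2(a) into an algorithm for the budget problem with duration at most $H_\ell\cdot\mathrm{OPT}+\ell$. The lower bounds also apply to that problem (Appendix A.4). Under Assumption 3.1 and P ≠ NP, its asymptotic approximation threshold is therefore exactly $H_\ell$, and it has no constant-factor approximation in general.

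### 3.4 Random latencies and online allocation

Now let each option have a nonnegative random latency with a known, finitely supported law. For $\delta\in(0,1)$, call an allocation *safe* if $\Pr(L>\mu)\le\delta$ under every joint law with these marginals.

**Theorem 3.4 (Chance constraints).** *Let the depth be at most $h$, and suppose that a safe allocation exists.*

*(a) In expected polynomial time one can sample an allocation whose expected score is at least that of every safe allocation, and for which*

$$
\Pr\big(L>(H_h+4)\mu\big)\le\delta .
$$

*The probability includes the sampler's randomness. The dependence among latencies may be chosen after the allocation is seen.*

*(b) Under Assumption 3.1, for every fixed $h$ with $H_h\ge4$ and all sufficiently small $\delta$, the factor cannot be lowered to $H_h-3$ unless NP = RP.*

**Corollary 3.5 (Online allocation).**

*(a) Replace JOVE's MILP solver by the algorithm of Theorem 3.3(a). Under the remaining hypotheses of Theorem 3.5 of Zhang et al. (2026), its $O(T^{2/3}\log^{5/6}T)$ quality-learning regret bound still holds against the original comparator. Each estimated critical path is at most $H_h+2$ times the original execution deadline.*

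*(b) Suppose that Assumption 3.1 holds, NP ≠ RP and $H_h\ge4$. No polynomial-time policy that always meets $(H_h-3)\mu$ has expected regret $\mathrm{poly}(|\mathcal N|)T^{1-c}$, with $c>0$, in average node correctness against the best allocation meeting $\mu$. This holds even with known qualities and free verification.*

## 4 Examples

**Where the harmonic number comes from.** Take $m$ stages in series, each consisting of $\ell$ parallel tasks. Task $d$ scores $0$ at latency $0$ or scores $1$ at latency $d$. At deadline $m$, the relaxation gives each stage one time unit and selects the slow option of task $d$ with weight $1/d$. It scores $mH_\ell$. An actual stage of duration $t$ scores at most $t$,so matching the relaxation takes latency $mH_\ell$. Our reduction builds graphs for which it is hard to tell which of these two calculations describes the optimum.

**What node-level quantiles lose.** Take a chain of $h\ge2$ nodes, each with latency $1$ with probability $2\delta/h$ and latency $0$ otherwise. By Markov's inequality, it is safe at $\mu=1$. A node's quantile is zero only if its risk share is at least $2\delta/h$. However the shares are chosen, JOVE's quantile condition therefore needs a deadline of at least $h/2$. Theorem 3.4 needs a factor of at most $H_h+4$ on every graph.

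## 5 Conclusion

Under the Unique Games Conjecture, matching the best feasible allocation in polynomial time costs a harmonic factor in latency, and rounding the basic relaxation attains this factor. The hard graphs are wide, so the lower bounds do not concern the small graphs in JOVE's experiments, which can be solved by enumeration. Two questions remain: whether the lower bounds can be proved without a reduction from Unique Games, and whether Theorem 3.4(a) can hold conditionally on the sampled allocation.

## A Appendix

### A.1 Analysis of harmonic rounding

Write $\omega^i=F^i-S^i$, and let $d^i_{\min}$ be the least latency at node $i$.

**Lemma A.1 (Allowances).** *For every feasible point of (1):*

1. *The allowances on any path sum to at most $\alpha_\theta\mu+\ell$.*
2. *$W^i\ge d^i_{\min}$ always.*
3. *$\Pr(W^i\ge d)\ge\theta\min\{1,\omega^i/d\}$ for $1\le d\le\ell$.*

**Proof.** *Step 1: Deterministic bounds.* We have $\mu=n_1\ge\dots\ge n_\ell\ge0$. Hence $J_q\ge1$ and

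$$
\sum_qJ_q=\sum_en_e\le\alpha_\theta\mu+\ell .
$$

Tick sets along a path are disjoint, and $W^i\le\sum_{q\in I^i}J_q$. This proves claim 1. Claim 2 follows from $W^i\ge|I^i|\ge\lfloor\omega^i\rfloor\ge d^i_{\min}$.

*Step 2: Moments within one window.* Fix $i$ and $d$, condition on $\xi$, and let $k=|I^i|$. Suppose that $1\le k<d$. Put

$$
e=d-k+1\ge2,\qquad p=\theta/e,\qquad X=\#\{q\in I^i:\sigma(q)\le n_e\}.
$$

Then $W^i\ge d$ exactly when $X\ge1$.

The variable $n_e$ has mean $\mu p$ and takes at most two adjacent integer values. It therefore has the least variance among integer variables with that mean. Comparing with a binomial variable gives $\mathbb E[n_e(n_e-1)]\le\mu(\mu-1)p^2$. Since $\sigma$ is uniform,

$$
\mathbb EX=\frac{\theta k}{e},\qquad
\mathbb EX^2\le kp+k(k-1)p^2\le\frac{\theta kd}{e^2}.
$$

*Step 3: A quadratic lower bound.* As in the second-moment inequality of Chung and Erdős (1952), set

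$$
\psi^i_d=1-(1-eX/d)^2\le\mathbf 1\{W^i\ge d\}.
$$

Step 2 gives $\mathbb E[\psi^i_d\mid\xi]\ge2\theta k/d-\theta k/d=\theta k/d$. Define $\psi^i_d=0$ if $k=0$ and $\psi^i_d=1$ if $k\ge d$. In every case $\psi^i_d\le\mathbf 1\{W^i\ge d\}$ and $\mathbb E[\psi^i_d\mid\xi]\ge\theta\min\{1,k/d\}$.

The variable $k$ lies in $\{\lfloor\omega^i\rfloor,\lceil\omega^i\rceil\}$ and has mean $\omega^i$. The function $\min\{1,\cdot/d\}$ is affine between adjacent integers. Therefore

$$
\mathbb E\psi^i_d\ge\theta\min\{1,\omega^i/d\},\tag{2}
$$

which proves claim 3. ∎

**Proof of Theorem 3.2(a).** Let $g^i(d)$ be the best score at node $i$ among options of latency at most $d$. For $d^i_{\min}<d\le\ell$, put $w^i_d=g^i(d)-g^i(d-1)\ge0$. Markov's inequality and (1) give

$$
\Pr_{a\sim z^i}(d^i(a)\ge d)\le\min\{1,\omega^i/d\}.\tag{3}
$$

Since (1) is a relaxation and $s^i(a)\le g^i(d^i(a))$,

$$
s^\star-s^0\le\sum_{i,d}w^i_d\min\{1,\omega^i/d\}.
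$$

HARP's output satisfies

$$
s(\mathbf a)-s^0=\sum_{i,d}w^i_d\mathbf 1\{W^i\ge d\}\ge\Psi:=\sum_{i,d}w^i_d\psi^i_d .
$$

By (2), $\mathbb E\Psi\ge\theta(s^\star-s^0)$.

It remains to derandomize. We may assume $\mu\le\ell|\mathcal N|$, since otherwise every allocation meets the deadline. There are at most $2|\mathcal N|+1$ relevant ranges for $\xi$ and at most $\ell$ for $\xi'$. Within each pair of ranges, $\Psi$ is quadratic in the indicators $\mathbf 1\{\sigma(q)=q'\}$. Its expectation given any initial values of $\sigma$ is thus computable in polynomial time. Choose the best ranges, then fix $\sigma$ one value at a time without decreasing the conditional expectation. The latency bound holds for every outcome by Lemma A.1. ∎

**Preserving marginals.** For $\theta=1$, Lemma A.1 and (3) show that $W^i$ stochastically dominates the latency of an option drawn from $z^i$. The law of $W^i$ is computable, because

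$$
\Pr(X=0\mid\xi,\xi')=\binom{\mu-n_e}{k}\Big/\binom{\mu}{k}.
$$

A quantile coupling at each node therefore selects $a^i$ with law exactly $z^i$ and with $d^i(a^i)\le W^i$. Hence every feasible point of (1) can be sampled as a mixture of allocations of latency at most $H_\ell\mu+\ell$.

**Proof of Theorem 3.3(a).** Discard options slower than $\mu$. Replace each latency $d$ by $\lfloor hd/\mu\rfloor$ and the deadline by $h$. Feasible allocations remain feasible. Theorem 3.2(a), with $\ell=h$ and $\theta=1$, gives score at least $s^\star$ and rounded latency at most $h(H_h+1)$. Undoing the rounding adds at most $h$ units to a path, and each unit is $\mu/h$. ∎

**Proof of Corollary 3.5(a).** The proof of Zhang et al. uses exact optimization in two places. First, the chosen allocation must have online objective at least that of the comparator. This follows from $s(\mathbf a)\ge s^\star$. Second, switching on a verification bit must not improve the objective. This holds because the bit does not affect latency and HARP takes the best option within each allowance. The rest of their proof is unchanged. ∎

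### A.2 Chance constraints under arbitrary dependence

For a random latency $D$ and a time budget $\beta\ge0$, define

$$
\mathrm{risk}(D,\beta)=\Pr(D>\mu)+\frac{\mathbb E[(D-\beta)_+\mathbf 1\{D\le\mu\}]}{2\mu}.
$$

**Lemma A.2 (Additive risk certificate).** *Fix an allocation with latencies $D^i$.*

1. *If budgets $\beta^i$ have path sums at most $\Lambda$, then every joint law satisfies $\Pr(L>\Lambda+2\mu)\le\sum_i\mathrm{risk}(D^i,\beta^i)$.*
2. *If the allocation is safe, there are budgets with path sums at most $\mu$ and $\sum_i\mathrm{risk}(D^i,\beta^i)\le\delta$.*

**Proof.** If $L>\Lambda+2\mu$, then either some $D^i>\mu$ or $\sum_i(D^i-\beta^i)_+\mathbf 1\{D^i\le\mu\}>2\mu$. A union bound and Markov's inequality give claim 1.

For claim 2, a *scenario* $C$ is a nonempty set of pairs $(i,x)$ whose nodes are distinct and lie on one path, with $x$ in the support of $D^i$. Its length is $\mathrm{len}(C)=\sum_{(i,x)\in C}x$. A *packing* assigns weights $y_C\ge0$ such that $\sum_{C\ni(i,x)}y_C\le\Pr(D^i=x)$ for all $(i,x)$.

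*Step 1: A packing of scenarios longer than $\mu$ has total weight at most $\delta$.* Otherwise, scale its total weight into $(\delta,1]$. Draw $C$ with probability $y_C$, and no scenario with the remaining probability. Nodes listed in $C$ take their listed values. Each other node $i$ takes value $x$ with probability proportional to $\Pr(D^i=x)-\sum_{C'\ni(i,x)}y_{C'}$. This joint law has the correct marginals and $\Pr(L>\mu)>\delta$, contradicting safety.

*Step 2: Obtain budgets by duality.* Let $\Phi$ be the maximum of $\sum_Cy_C(\mathrm{len}(C)-\mu)$ over packings that use only values $x\le\mu$. LP duality gives numbers $p_{i,x}\ge0$ such that

$$
\sum_{i,\,x\le\mu}\Pr(D^i=x)\,p_{i,x}=\Phi,\qquad
\sum_{(i,x)\in C}(x-p_{i,x})\le\mu
$$

for every such scenario. Let $\beta^i$ be the maximum of $0$ and the numbers $x-p_{i,x}$. On any path, the nodes with $\beta^i>0$ and their maximizing values form a scenario or an empty set. Path sums are therefore at most $\mu$. Also $(x-\beta^i)_+\le p_{i,x}$, so

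$$
\sum_i\mathrm{risk}(D^i,\beta^i)\le\frac{\Phi}{2\mu}+\sum_i\Pr(D^i>\mu).\tag{4}
$$

*Step 3: Split the optimal packing.* Greedily split each scenario into pieces with lengths in $(\mu,2\mu]$, discarding a remainder of length at most $\mu$. This produces at least $(\mathrm{len}(C)-\mu)/(2\mu)$ pieces. Give each piece weight $y_C$. For each value $x>\mu$, add the singleton $\{(i,x)\}$ with weight $\Pr(D^i=x)$. The result is a packing of scenarios longer than $\mu$, and its weight is at least the right side of (4). Step 1 completes the proof. ∎

**Proof of Theorem 3.4(a).** At node $i$, create options $(a,k)$ for $a\in\mathcal A^i$ and $0\le k\le h$. Give this option latency $k$, score $s^i(a)$ and risk $\mathrm{risk}(D^i(a),(k+1)\mu/h)$. Solve (1) with deadline $h$ and the additional linear constraint that total risk is at most $\delta$.

Risk is nonincreasing in the budget. By Lemma A.2, every safe allocation therefore gives a feasible point with the same score, using $k^i=\lfloor h\beta^i/\mu\rfloor$.

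Sample an allocation with the LP's marginals, as in Appendix A.1. Its expected score is the LP value, and its expected total risk is at most $\delta$. The budgets $(k^i+1)\mu/h$ always have path sums at most $(H_h+2)\mu$. Apply claim 1 of Lemma A.2 to each sampled outcome and average. ∎

### A.3 The reduction from Unique Games

Fix integers $m,\ell\ge2$, $\mu\ge1$ and $b\in\{0,1\}$. A *pattern* consists of:

- laws $P_0,\dots,P_m$, each with support equal to an integer interval within $\{0,\dots,\mu-1\}$;
- for each $j\in[m]$ and $d\in[\ell]$, a coupling $Q_{j,d}$ of $P_{j-1}$ and $P_j$ with rational probabilities. Its pairs $(x,y)$ must satisfy $y\ge x$, and also $y\ge x+b$ when $d=1$.

The value of the pattern is

$$
\mathrm{val}=\sum_{j=1}^m\sum_{d=b+1}^{\ell}\Pr_{Q_{j,d}}(y-x\ge d).
$$

**Proposition A.3 (From patterns to hard graphs).** *For every pattern and $\varepsilon\in(0,1]$ there is an $\eta>0$ with the following property. For every fixed $R$, a deterministic polynomial-time reduction maps unique games to task graphs with $Nm\ell$ nodes, for an integer $N$, such that:*

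- ***Completeness.** If the game has value at least $1-\eta$, some allocation has $L(\mathbf a)\le\mu$ and $s(\mathbf a)\ge N(\mathrm{val}-\varepsilon)$.*
- ***Soundness.** If the game has value at most $\eta$, every allocation has $s(\mathbf a)\le N(L(\mathbf a)-bm+\varepsilon)$.*

*The graphs have depth $m$, bounded degree, at most two options per node, latencies in $\{0,\dots,\ell\}$, scores in $\{0,1\}$, and $s^0=0$.*

We use two published tools. For a function $f$ on a product space, let $f=\sum_Af_A$ be its Efron–Stein decomposition, and define

$$
\mathrm{Inf}^{\le k}_r(f)=\sum_{A\ni r,\ |A|\le k}\|f_A\|_2^2 .
$$

This quantity is convex in $f$. If $f$ takes values in $[0,1]$, each such influence is at most $1$ and their sum is at most $k$.

**Fact A.4 (Mossel, 2010, Theorem 1.14, Proposition 1.15 and Lemma 2.9).** *Let $\Gamma$ be a law on a finite set $\Omega\times\Omega'$ whose support is a connected bipartite graph. For every $\zeta>0$ there are $\gamma,\tau>0$ and $k$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ and $g:\Omega'^R\to[0,1]$ have means at least $\zeta$ and all degree-$k$ influences at most $\tau$, then $\mathbb E_{\Gamma^{\otimes R}}[f(x)g(y)]\ge\gamma$.*

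**Fact A.5 (Expanders; see Arora and Barak, 2009, Chapter 21).** *For every $\lambda>0$ there is a $\Delta$ such that, for every $n$, one can construct in polynomial time a $\Delta$-regular multigraph on $n$ vertices whose walk matrix has all nontrivial eigenvalues at most $\lambda$ in absolute value.*

**Proof of Proposition A.3.**

*Step 1: Couplings and constants.* Let $Z$ be uniform on $[m+1]$, and put $B_j=\mathbf 1\{Z\le j\}$. With $Z$ independent of the other variables, define:

- the *work coupling* $\widetilde Q_{j,d}$, the law of $(x+B_j,\,y+B_j)$ for $(x,y)\sim Q_{j,d}$;
- for $j<m$, the *barrier coupling* $\Gamma_j$, the law of $(y+B_j,\,y+B_{j+1})$ for $y\sim P_j$.

The two marginals of $\widetilde Q_{j,d}$ do not depend on $d$. Call them the entry and exit laws of stage $j$. Their supports lie in $\{0,\dots,\mu\}$.

The law $\Gamma_j$ couples the exit law of stage $j$ with the entry law of stage $j+1$. Its support consists of $(y,y)$, $(y,y+1)$ and $(y+1,y+1)$ as $y$ ranges over an interval. The support is therefore connected, and the second coordinate is never below the first.

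Put $\zeta=\varepsilon/(4m\ell)$. Choose $\gamma,\tau,k$ from Fact A.4 that work for all $\Gamma_j$. Put $\lambda=\zeta\gamma/(2\ell m^2)$, and take $\Delta$ from Fact A.5. Finally, choose $\eta>0$ so that

$$
2\eta m^2(\ell\Delta^2)^{m+1}\le\varepsilon,\qquad 8\ell m^2k\eta/\tau^2\le\zeta .\tag{5}
$$

It is essential that $\Delta$ is fixed before $\eta$ and $R$.

*Step 2: Construct the graph.* Throughout, $u$ is uniform in $\mathcal U$, and a random $v$ is a random neighbor of $u$. Write $(x\circ\pi)_r=x_{\pi(r)}$.

Each stage has an entry layer and an exit layer, each containing $N$ *events*. Every event has a *name* $(v,x)$. In a layer with law $P$, the names occur in exact proportion to the distribution of a random $v$ and an independent $x\sim P^{\otimes R}$.

Consider the following distributions on pairs of names:

- **Work $(j,d)$:** the pair $((v,x),(v,y))$, where $(x,y)\sim\widetilde Q_{j,d}^{\otimes R}$.
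- **Barrier $j$:** the pair $((v,x\circ\pi_{uv}),(v',y\circ\pi_{uv'}))$, where $v,v'$ are independent neighbors of $u$ and $(x,y)\sim\Gamma_j^{\otimes R}$.

Their marginals are the name distributions of the corresponding layers. Let $N$ be a common denominator of all their probabilities. It is polynomial in the size of the game, since $R$ is fixed and $\mathcal U$ is regular. Realize each distribution exactly by a perfect matching between its two layers.

Each work edge of type $(j,d)$ becomes a task, directed from entry to exit. It has a fast option with latency $0$ and score $0$, and a slow option with latency $d$ and score $1$. The exception is $d=b=1$: that task has a single option, with latency $1$ and score $0$.

Place a copy of the expander on each set of equally named events in a layer. Replace every barrier matching edge $(p',q')$ by the $\Delta^2$ arcs from the expander neighbors of $p'$ to those of $q'$. These *barrier arcs* have length zero. They have the same distribution of name pairs as the matching, and each of their tails has out-degree $\Delta^2$.

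One task precedes another when a barrier arc leads from the head of the first to the tail of the second. Thus $L(\mathbf a)$ is the length of the longest path through the events, and $bm\le L(\mathbf a)\le\ell m$.

*Step 3: Completeness.* Let $\phi$ satisfy a fraction $1-\eta$ of the game. Give an event named $(v,x)$ the tentative time $x_{\phi(v)}$.

Across tasks of type $(j,d)$, the time increment has the law of $y-x$ under $Q_{j,d}$. Every task therefore has room for its fastest option, and exactly $N\cdot\mathrm{val}$ tasks have room for a slow option.

Time does not decrease along a barrier arc if both game edges that generated it are satisfied. It therefore decreases along at most $2\eta mN\Delta^2$ barrier arcs. Call the heads of these arcs, and all their descendants, *spoiled*. An event has at most $(\ell\Delta^2)^m$ descendants in any one layer. By (5), the number of tasks with a spoiled head is at most

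$$
m\ell\cdot2\eta mN\Delta^2(\ell\Delta^2)^m\le\varepsilon N .
$$

Move each spoiled event to the largest value in the support of its layer's law. These largest values are equal across each barrier and increase by at least $b$ across each stage. Every arc into a spoiled event now has room for its minimum length. Every arc into an unspoiled event has an unspoiled tail and keeps its valid increment.

Choose the slow option wherever it fits. All times lie in $[0,\mu]$, and the score is at least $N(\mathrm{val}-\varepsilon)$.

*Step 4: Barriers force small correlations.* Now suppose that the game has value at most $\eta$, and fix an allocation. Let $t(p)$ be the length of the longest path ending at event $p$.

Fix $j<m$ and $c\in[\ell m]$. Let $A$ be the set of exit events of stage $j$ with $t\ge c$. Let $A'$ be the set of entry events of stage $j+1$ with $t<c$. No barrier arc leads from $A$ to $A'$.

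Let $f_v(x)$ be the fraction of exit events named $(v,x)$ that lie in $A$. Define $g_v(y)$ likewise for $A'$, and put

$$
f_u(x)=\mathbb E_{v\sim u}f_v(x\circ\pi_{uv}),\qquad
g_u(y)=\mathbb E_{v\sim u}g_v(y\circ\pi_{uv}).
$$

On the two layers, let $\mathsf X,\mathsf X'$ be the expander walk matrices, let $\Pi,\Pi'$ average over equal names, and let $\mathsf M$ be the matching matrix. Use inner products normalized by $N$. The fraction of barrier arcs from $A$ to $A'$ is

$$
\langle\mathsf X\mathbf 1_A,\mathsf M\mathsf X'\mathbf 1_{A'}\rangle=0 .
$$

All these matrices are contractions, and $\|\mathsf X-\Pi\|,\|\mathsf X'-\Pi'\|\le\lambda$. Hence

$$
\mathbb E_u\,\mathbb E_{\Gamma_j^{\otimes R}}[f_u(x)g_u(y)]
=\langle\Pi\mathbf 1_A,\mathsf M\Pi'\mathbf 1_{A'}\rangle\le2\lambda .
$$

By Markov's inequality and a union bound, all but a fraction $2\lambda\ell m^2/\gamma=\zeta$ of the vertices $u$ satisfy

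$$
\mathbb E[f_u(x)g_u(y)]<\gamma\quad\text{for all }(j,c).\tag{6}
$$

*Step 5: Most vertices have no influential coordinate.* Fix $(j,c)$. Suppose that a fraction $\rho$ of the vertices $u$ have a coordinate $r$ with $\mathrm{Inf}^{\le k}_r(f_u)>\tau$. Label each such $u$ by that coordinate. By convexity, at least a fraction $\tau/2$ of its neighbors satisfy

$$
\mathrm{Inf}^{\le k}_{\pi_{uv}^{-1}(r)}(f_v)\ge\tau/2 .
$$

Each $v$ has at most $2k/\tau$ coordinates with influence this large. Label it by a uniformly random one, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\rho\tau^2/(4k)$, so $\rho\le4k\eta/\tau^2$.

The same argument applies to $g_u$. By (5), for all but a fraction $\zeta$ of the vertices $u$, all these functions have all degree-$k$ influences at most $\tau$.

Call $u$ *good* if it has this property and satisfies (6). At least a fraction $1-2\zeta$ of the vertices are good. For each good $u$, Fact A.4 gives

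$$
\min\{\mathbb Ef_u,\mathbb Eg_u\}<\zeta\quad\text{for all }(j,c).\tag{7}
$$

*Step 6: The stages occupy disjoint time intervals.* Fix a good $u$. Sample an event from a layer by choosing a neighbor $v$ of $u$ and then a uniform event whose name begins with $v$. Let $\mathrm{In}_j$ and $\mathrm{Out}_j$ be the times of such events in the entry and exit layers of stage $j$. Then $\mathbb Ef_u=\Pr(\mathrm{Out}_j\ge c)$ and $\mathbb Eg_u=\Pr(\mathrm{In}_{j+1}<c)$. Define

$$
S_j=\min\{c:\Pr(\mathrm{In}_j\le c)\ge\zeta\},\qquad
F_j=\max\{c:\Pr(\mathrm{Out}_j\ge c)\ge\zeta\}.
$$

Both are integers in $[0,L(\mathbf a)]$. If $F_j>S_{j+1}$, then $c=F_j$ contradicts (7). Thus $F_j\le S_{j+1}$, and

$$
\sum_j(F_j-S_j)\le L(\mathbf a).\tag{8}
$$

*Step 7: Bound the score.* Choose a neighbor $v$ of $u$ and a uniform task of type $(j,d)$ among those belonging to $v$. Work matchings preserve $v$, so the task's endpoint times have the laws of $\mathrm{In}_j$ and $\mathrm{Out}_j$. With probability at least $1-2\zeta>0$, its tail time is at least $S_j$ and its head time is at most $F_j$. In that case its latency is at most $F_j-S_j$.

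Taking $d=1$ shows that $F_j-S_j\ge b$. For $d>b$, the task is slow with probability at most $\mathbf 1\{d\le F_j-S_j\}+2\zeta$. By (8), the sum of these probabilities over $j$ and $d>b$ is at most

$$
\sum_j(F_j-S_j-b)+2\zeta m\ell\le L(\mathbf a)-bm+2\zeta m\ell .
$$

For any other $u$, the sum is at most $m\ell$. Averaging over $u$ makes the sampled task uniform within its type. Since $L(\mathbf a)\ge bm$, we obtain

$$
s(\mathbf a)/N\le L(\mathbf a)-bm+4\zeta m\ell=L(\mathbf a)-bm+\varepsilon .\qquad∎
$$

### A.4 Proofs of the lower bounds

**A common criterion.** Fix a pattern, $\theta\in(0,1]$ and a target latency $\Lambda\ge bm$ such that

$$
\theta\cdot\mathrm{val}>\Lambda-bm.\tag{9}
$$

Apply Proposition A.3 with $4\varepsilon$ at most the difference between the two sides. Call an allocation a *witness* if

$$
L(\mathbf a)\le\Lambda,\qquad s(\mathbf a)\ge N(\theta\cdot\mathrm{val}-2\varepsilon).
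$$

In the soundness case there is no witness. In the completeness case, every allocation with latency at most $\Lambda$ and score at least $\theta s^\star-\varepsilon N$ is a witness. Witnesses can be checked in polynomial time. Guaranteeing score $\theta s^\star$ at latency $\Lambda$ is therefore NP-hard under Assumption 3.1.

For the budget problem, take $\theta=1$ and require score at least $N(\mathrm{val}-\varepsilon)$. This is a budget constraint for the costs $1-s^i(a)$. In the completeness case the minimum duration is at most $\mu$, so any solution of duration at most $\Lambda$ is a witness.

**The permutations.** For $d\le M$, split $\{0,\dots,M-1\}$ into $\lfloor M/d\rfloor$ consecutive blocks of size $d$ and a remainder. Let $c_d$ send the first element of each block to its last element, decrease the other block elements by one, and fix the remainder. Then $c_d$ is a permutation. The increment $1+c_d(y)-y$ is always nonnegative and equals $d$ at the start of each block. Below, $Y$ is uniform on $\{0,\dots,M-1\}$.

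**Proof of Theorem 3.2(b).** We may assume $\alpha\ge1$ and $C\ge0$. Take $M=\ell!$, $b=1$ and $\mu=m+M$. Let $P_j$ be the law of $j+Y$, and let $Q_{j,d}$ be the law of

$$
(j-1+Y,\ j+c_d(Y)).
$$

This is a pattern with $\mathrm{val}=m(H_\ell-1)$. For $\Lambda=\alpha\mu+C$, the difference between the two sides of (9) is

$$
m(\alpha_\theta-\alpha)-\alpha M-C,
$$

which is positive for a sufficiently large constant $m$. ∎

**Proof of Theorem 3.3(b).** Take $\ell=M=\lfloor h/2\rfloor$, $m=2\ell$, $b=0$ and $\mu=\ell+1$. Put

$$
\kappa(y)=\min\{\ell,\max\{0,y-\ell+1\}\}.
$$

Let $P_j$ be the law of $\kappa(j+Y)$, and let $Q_{j,d}$ be the law of $(\kappa(j-1+Y),\kappa(j+c_d(Y)))$. These form a pattern.

Fix a block start $Y$. As $j$ ranges over $[m]$, the number $j+Y-\ell$ takes every value in $\{0,\dots,\ell-d\}$. For each of these values, the increment $d$ is unaffected by $\kappa$. Using $\lfloor\ell/d\rfloor\ge(\ell-d+1)/d$, we obtain

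$$
\mathrm{val}\ge\sum_{d=1}^{\ell}\frac{(\ell-d+1)^2}{d\ell}
\ge\sum_{d=1}^{\ell}\frac{\ell-2(d-1)}{d}
=(\ell+2)H_\ell-2\ell>(H_\ell-2)\mu .
$$

Since $H_\ell\ge H_h-1$, condition (9) holds with $\theta=1$ and $\Lambda=(H_h-3)\mu$. The depth is $m\le h$. ∎

**Proofs of Theorem 3.4(b) and Corollary 3.5(b).** Use the graphs just constructed. Suppose that a randomized procedure returns an allocation with

$$
\mathbb E[s(\mathbf a)\mathbf 1\{L(\mathbf a)\le\Lambda\}]\ge s^\star-\varepsilon N/2.\tag{10}
$$

Scores lie in $[0,Nm\ell]$. In the completeness case, the procedure therefore returns a witness with probability at least $\varepsilon/(2m\ell)$. In the soundness case it never does. If it runs in expected polynomial time, truncation and repetition give NP = RP under Assumption 3.1.

For Theorem 3.4(b), the latencies are deterministic, so an allocation is safe exactly when it meets $\mu$. A sampler with expected score at least $s^\star$ and violation probability $\delta\le\varepsilon/(2m\ell)$ satisfies (10).

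For Corollary 3.5(b), present the same graph in every round. Use its scores as deterministic correctness labels, and set all costs to zero. After polynomially many rounds, the assumed regret per round is at most $\varepsilon/(2m\ell)$. The graph has $Nm\ell$ nodes, so the allocation from a uniformly random round satisfies (10). ∎
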